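# Forgetful Rounding: How Finely Should Signals Be Approximated?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision-maker with $K$ memory states observes signals until she is called upon to act, which happens with a fixed probability each period. Earlier work shows that she may ignore small signals and approximate big ones. I ask how fine the approximation should be and what it costs. For every finite information structure with full support, and for most priors, I determine the logarithm of her loss relative to a Bayesian up to a constant factor. It is governed by how well the relative strengths of the signals can be approximated by fractions with a common denominator, and it is attained by a deterministic tally of rounded strengths. With commensurable strengths the loss is exponential in $K$, at a rate that I compute exactly. For almost every structure with $S$ signals it is $\exp(-K^{1/S+o(1)})$. Near a commensurable structure, the threshold below which a signal can be ignored without changing the exponent of the loss has order $1/\sqrt K$.

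# 1 Introduction

People often weigh evidence by giving each piece a few points, or none, and keeping a running total. Models of bounded memory offer a way to ask when such a rule is a good one. In Hellman and Cover (1970) and Wilson (2014), a decision-maker (DM) learns about a binary state of nature with a finite automaton. When the decision is far in the future, she reacts only to the two extreme signals. Hu (2020) keeps the probability of termination, $\eta$, fixed. He gives conditions under which the DM ignores sufficiently small signals, and shows that near a model with a revealing signal she treats big signals of similar strengths similarly.[^1] He also proves that under full support no finite automaton implements the Bayesian rule.

These results say that the DM must approximate, but not how finely. Should a signal that is $1.58$ times as strong as another be counted as twice as strong, or in the ratio $3:2$, or $19:12$? How does the answer change with the number of memory states, $K$, and how much is lost? In this paper I answer these questions in terms of the rate at which the loss vanishes as $K$ grows.

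Suppose that the DM gives $j$ points to the strongest signal and rounds the others in proportion. Her counter can overflow after about $K/j$ periods. If $E(j)$ is her largest rounding error, the errors can add up to a full point after $1/E(j)$ periods. The best compromise lasts for about

$$N(K)=\max_{j\ge1}\ \min\{K/j,\ 1/E(j)\}$$

periods. My main result is that no automaton, however it randomizes, has a loss below $e^{-CN(K)}$. The rounding rule has a loss of order at most $e^{-cN(K)}$ for most priors.

The cost of bounded memory therefore depends on the arithmetic of the likelihood ratios. With ratios $(2,\frac12)$ or $(4,\frac12)$, the loss falls exponentially in $K$. With the intermediate pair $(3,\frac12)$, the loss at the least favourable prior falls exponentially only in $\sqrt K$. For rational likelihood ratios in general, the exponent at that prior has order $K^{1/r}$, where $r$ is the number of multiplicatively independent ratios.

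I obtain exact exponents in two settings. The first is that of commensurable signals, where randomization turns out to be worth only a bounded number of memory states. The second perturbs a commensurable structure in either of the two ways considered by Hu: one signal has a small strength $\varepsilon$, or two signals differ in strength by $\varepsilon$. Neglecting the perturbation attains the best exponent as long as $K$ is small relative to $1/\varepsilon^2$, and is suboptimal once $K$ is large relative to $1/\varepsilon^2$. Between the orders $1/\varepsilon$ and $1/\varepsilon^2$, more memory does not improve the exponent to first order.

The closest earlier rates that I know concern the infinite horizon. There the optimal exponent depends only on the extreme likelihood ratios (Hellman and Cover, 1970), and deterministic automata can fall short of it by an arbitrarily large factor (Berg, Ordentlich and Shayevitz, 2020). Neither feature survives when $\eta$ is fixed. Berg et al. also note that a frequency test on $n$ binary observations takes about $n^2$ states, but in their setting such tests are far from optimal. For discounted control problems, Kutay, Eryilmaz and Shroff (2026) bound the cost of finite memory from below by identifying beliefs that must not be confused. Their bounds apply to general models and do not give the rates obtained here.

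Finally, the method does not use the multi-self consistency conditions of Wilson and Hu. It makes Hu's Myhill–Nerode argument quantitative, by asking how long histories must be before more than $K$ of them need separate memory states. Counting such histories is the standard technique in the study of automaticity (Shallit and Breitbart, 1996). The key step here is to show, using the flatness theorem from the geometry of numbers, that they exist as soon as every rounding rule breaks down.

[^1]: See Hu (2023) for a later version of that paper, and Chatterjee and Hu (2023) for related results when the DM chooses when to stop.

# 2 The Model

I use the framework of Wilson (2014) and Hu (2020). The state of nature is $\theta\in\{H,L\}$, and $H$ has prior probability $p_0\in(0,1)$. Action $a^\theta$ pays $u^\theta>0$ in state $\theta$ and zero in the other state. Signals are conditionally i.i.d. on $\mathcal S=\{1,\dots,S\}$, with probabilities $\mu^\theta_s>0$ and $\mu^H\ne\mu^L$. The DM acts after exactly $n\ge 0$ signals with probability $\eta(1-\eta)^n$, where $\eta\in(0,1)$.

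The *strength* of signal $s$ is $\lambda_s=\ln(\mu^H_s/\mu^L_s)$. Both signs occur. A history $\mathbf x\in\mathcal S^*$ has length $|\mathbf x|$ and a vector of signal counts $z(\mathbf x)$. For vectors, $|z|=\sum_s|z_s|$. Define

$$X_0=\ln\frac{p_0u^H}{(1-p_0)u^L},\qquad X(\mathbf x)=X_0+\lambda\cdot z(\mathbf x).$$

A Bayesian takes $a^H$ if $X(\mathbf x)>0$ and $a^L$ if $X(\mathbf x)<0$.

## Finite automata and the loss

A stochastic finite-state automaton (SFSA) has a finite set of memory states, an initial distribution, transition probabilities $\tau(q,s;q')$, and a possibly random action at each memory state. For an SFSA $M$, let $\mathrm{err}_M(\mathbf x)$ be the probability that it takes a strictly suboptimal action after $\mathbf x$. Give each history the weight

$$m^\theta(\mathbf x)=(1-\eta)^{|\mathbf x|}\prod_s(\mu_s^\theta)^{z_s(\mathbf x)},$$

and write $m=m^L$. The weight of a set of histories is the sum of their weights, so $m^\theta(\mathcal S^*)=1/\eta$. The payoff of $M$ falls short of the Bayesian payoff by

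$$\mathcal L(M)=\eta(1-p_0)u^L\sum_{\mathbf x}m(\mathbf x)\,\big|e^{X(\mathbf x)}-1\big|\,\mathrm{err}_M(\mathbf x).\tag{1}$$

Let $\mathcal L_K$ be the least loss among SFSA with at most $K$ memory states. If $M$ makes no error on histories shorter than $n$, then

$$\mathcal L(M)\le\max\{u^H,u^L\}(1-\eta)^n.\tag{2}$$

Given a unit $\delta>0$ and integer points $w=(w_s)$, the *score* of a history is $w\cdot z(\mathbf x)$. The *tally* $T_K(\delta,w)$ is the following deterministic automaton. Its memory states are $-J,\dots,J$, where $J=\lfloor (K-1)/2\rfloor$. It starts at $0$ and adds $w_s$ after signal $s$. Once it reaches or passes an end, it stays at that end. At memory state $k$ it takes $a^H$ if and only if $X_0+\delta k>0$. Thus a tally ignores signals with zero points, and treats signals with equal points identically.

Throughout, $c$ and $C$ are positive constants that do not depend on $K$ and may change from line to line.

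# 3 A model of commensurable signals

I begin with a benchmark in which no rounding is needed. The signals are *commensurable* if $\lambda_s=\delta w_s$ for some $\delta>0$ and integers $w_s$, which I take to have greatest common divisor one. The equation

$$(1-\eta)\sum_s\mu^L_s\,e^{\chi\lambda_s}=1\tag{3}$$

has two roots, $\chi_-<0$ and $\chi_+>1$. Indeed, its left side is strictly convex, equals $1-\eta$ at $0$ and $1$, and diverges in both directions. Let

$$\kappa=\tfrac12\,\delta\,(\chi_+-\chi_-).$$

**Proposition 3.1.** *Suppose that the signals are commensurable. For every prior there are $c,C>0$ such that, for all $K$,*

$$c\,e^{-\kappa K}\le\mathcal L_K\le\mathcal L\big(T_K(\delta,w)\big)\le C\,e^{-\kappa K}.$$

The tally errs only when the score travels to one end of the counter and comes back, and $e^{-\kappa K}$ is the order of the weight of that round trip. According to the lower bound, no other design does better by more than a constant factor. Hence there is a number $K_0$ such that, for every $K$, the tally with $K+K_0$ states beats all SFSA with $K$ states.

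As $\eta\to0$, $\kappa$ converges to $\delta/2$, half the greatest common divisor of the strengths. The exponent in Hellman and Cover (1970) is half their range, $(\max_s\lambda_s-\min_s\lambda_s)/2$, which is at least $\delta$. The limits of a long horizon and a large memory therefore do not commute.

# 4 Optimal approximation

I now allow arbitrary strengths. Let $\bar\lambda=\max_s|\lambda_s|$, and let $\alpha_s=\lambda_s/\bar\lambda$ be the relative strength of $s$. Writing $\|\cdot\|$ for the distance to the nearest integer, define

$$E(j)=\max_s\|j\alpha_s\|,\qquad N(K)=\max_{j=1,2,\dots}\min\Big\{\frac Kj,\ \frac1{E(j)}\Big\},\tag{4}$$

with $1/0=\infty$. By Dirichlet's theorem, for every integer $n\ge1$ some $j\le n^{S-1}$ has $E(j)\le1/n$. Hence

$$\lfloor K^{1/S}\rfloor\le N(K)\le K.\tag{5}$$

To make the constants uniform, call an environment *$\beta$-regular* if all $\mu^\theta_s\ge\beta$, both $\eta$ and $p_0$ lie in $[\beta,1-\beta]$, both payoffs lie in $[\beta,1/\beta]$, $\max_s\lambda_s\ge\beta$ and $\min_s\lambda_s\le-\beta$. Every environment is $\beta$-regular for some $\beta>0$. For a given $\beta$, signals may still be arbitrarily small or arbitrarily similar.

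**Proposition 4.1.** *For each $\beta>0$ there are $c,C>0$ such that the following hold in every $\beta$-regular environment.*

1. *For all $K$, $\mathcal L_K\ge e^{-CN(K)}$.*

2. *Let $j$ attain the maximum in (4), let $w_s$ be a nearest integer to $j\alpha_s$, and let $\gamma=\|jX_0/\bar\lambda\|$. Then*
$$\mathcal L\big(T_K(\bar\lambda/j,w)\big)\le Ce^{-c\gamma N(K)}.$$

*Consequently, for every information structure and almost every prior, $\ln(1/\mathcal L_K)=N(K)K^{o(1)}$ as $K\to\infty$.*

The number $\gamma$ measures how far the DM is from indifference at the closest score. For $\gamma_0\le1/2$, in any interval of length $\bar\lambda$ only a fraction $2\gamma_0$ of the values of $X_0$ have $\gamma<\gamma_0$. At all the others, for large $K$, $\ln(1/\mathcal L_K)$ lies within a constant factor of $N(K)$ and the tally attains this order.

The points in this tally depend only on $K$ and the relative strengths. They do not depend on the prior, the payoffs, $\eta$, or how often each signal occurs. With two signals, $j$ can be taken to be the denominator of a continued-fraction convergent of the relative strength. For likelihood ratios $(3,\frac12)$, the candidate ratios of points are $1:1$, $2:1$, $3:2$, $8:5$, $19:12$, and so on.

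## The value of memory

The *rank* $r$ of an information structure is the dimension of the span of $\lambda_1,\dots,\lambda_S$ over the rationals. Commensurable signals have rank one.

**Proposition 4.2.** *Fix $\eta$ and the payoffs.*

1. *For a structure of rank $r$, there are $c,C>0$ such that $\mathcal L_K\le Ce^{-cK^{1/r}}$ for all priors and all $K$. Suppose in addition that, for some $A$, every integer vector $z$ with $\lambda\cdot z\neq0$ satisfies $|\lambda\cdot z|\ge e^{-A|z|}$. This holds whenever the likelihood ratios are rational. Then*
$$\sup_{p_0}\mathcal L_K\ge e^{-CK^{1/r}}\quad\text{for all }K.$$

2. *For almost every structure with $S$ signals, and every prior, $\ln(1/\mathcal L_K)=K^{1/S+o(1)}$.*

3. *Let $S=2$, and let $\lambda_1/\lambda_2$ be irrational with irrationality exponent $\nu\in[2,\infty]$.[^2] For almost every prior,*
$$\liminf_{K\to\infty}\frac{\ln\ln(1/\mathcal L_K)}{\ln K}=\frac12,\qquad \limsup_{K\to\infty}\frac{\ln\ln(1/\mathcal L_K)}{\ln K}=1-\frac1\nu.$$

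The posterior is a single number, yet the memory needed to track it grows like a volume in $r$ dimensions. With rational likelihood ratios, guaranteeing a loss of at most $e^{-n}$ at every prior takes a number of states of order $n^r$. Taking $2<\nu<\infty$ in parts (1) and (3) also shows that the dependence on the prior in Proposition 4.1 (2) cannot be removed.

[^2]: The irrationality exponent of $\alpha$ is the supremum of the numbers $\nu'$ such that $\|j\alpha\|<j^{1-\nu'}$ for infinitely many $j$. It is the same for $\alpha$, $-\alpha$ and $1/\alpha$.

## How small is a small signal?

Propositions 4.2 and 4.3 of Hu (2020) apply to sufficiently small perturbations, with $K$ held fixed. Here I determine how the relevant size depends on $K$ under full support.

Fix a commensurable benchmark $\bar\mu$ with unit $\delta$, points $w$ and exponent $\kappa$, and a prior such that $X_0/\delta$ is not an integer. Fix a signal $t$ such that either $w_t=0$, or $w_t=w_{t'}$ for another signal $t'$. Consider structures $\mu^\varepsilon$, converging to $\bar\mu$ as $\varepsilon\downarrow0$, in which

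$$\lambda_t=\delta w_t+\varepsilon,\qquad \lambda_s=\delta w_s\ \text{ for }s\ne t.$$

Negative perturbations are covered by exchanging $H$ and $L$. An SFSA *neglects the perturbation* if it never changes its memory state after $t$ in the first case, or has the same transitions after $t$ and $t'$ in the second. The benchmark tally $T_K=T_K(\delta,w)$ does so.

Let $k^*$ be the largest integer with $X_0+\delta k^*<0$, and let $\Delta=-(X_0+\delta k^*)\in(0,\delta)$. This is the amount of neglected evidence needed to overturn a decision. For $\zeta\in\mathbb R_+^S$, with terms having $\zeta_s=0$ read as zero, define

$$I(\zeta)=\sum_s\zeta_s\ln\frac{\zeta_s}{(1-\eta)\bar\mu^L_s|\zeta|},\qquad \psi=\min\{I(\zeta):w\cdot\zeta=0,\ \zeta_t=1\}.$$

The function $I$ is continuous, homogeneous of degree one, and at least $-|\zeta|\ln(1-\eta)$. Since $w$ has entries of both signs, the constraints can be met, so the minimum exists and is positive.

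**Proposition 4.3.**

1. *If $\varepsilon\to0$, $K\to\infty$ and $\varepsilon\sqrt K\to0$, then*
$$\ln\frac1{\mathcal L_K}\ \sim\ \ln\frac1{\mathcal L(T_K)}\ \sim\ \min\Big\{\kappa K,\ \frac{\psi\Delta}{\varepsilon}\Big\},$$
*where $\sim$ means that the ratio tends to one.*

2. *There are $c,C>0$ such that, for all small $\varepsilon$ and all $K$, every SFSA that neglects the perturbation has loss at least $e^{-C/\varepsilon}$, while $\mathcal L_K\le Ce^{-c\sqrt K}$. In particular, no optimal SFSA neglects the perturbation once $\varepsilon\sqrt K$ exceeds a constant.*

There are thus three regimes. Up to $K\approx\psi\Delta/(\kappa\varepsilon)$, additional memory is well spent on a longer counter. After that, the neglected evidence is the main source of error. One might expect the exponent to keep rising as the DM starts to record this evidence, but it stays at $\psi\Delta/\varepsilon$ for as long as $K=o(1/\varepsilon^2)$. The reason is that she must record the small evidence jointly with the score, and each takes about $1/\varepsilon$ relevant values. The exponent rises again only when she can afford the product of the two.

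# 5 Conclusion

With a fixed probability of termination, ignoring small signals and approximating big ones can both be understood as rounding. A tally of rounded strengths attains the best exponent of the loss up to a constant factor for most priors. It attains the exponent exactly for commensurable structures, and for small perturbations of them. The appropriate degree of rounding is determined by the memory size and the arithmetic of the relative strengths. These conclusions concern rates. They do not identify the exactly optimal automaton, which may improve on a tally by randomizing or by responding to a small signal at some memory states.

# Appendix: Proofs

Besides elementary Diophantine approximation (Cassels, 1957, Chapter I), I use one result from the geometry of numbers. It is due to Khinchin; see Kannan and Lovász (1988).

**Theorem A.1** (Flatness Theorem). *For every $S$ there is $\omega\ge1$ with the following property. If a compact convex set $\Pi\subset\mathbb R^S$ with nonempty interior contains no integer point, then some nonzero $w\in\mathbb Z^S$ satisfies $\max_{z\in\Pi}w\cdot z-\min_{z\in\Pi}w\cdot z\le\omega$.*

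I also need a quantitative form of the Myhill–Nerode argument that allows randomization. Concatenation is denoted by $\circ$.

**Lemma A.2.** *Let $g>0$. Suppose that histories $\mathbf x_0,\dots,\mathbf x_K$ and sets of histories $Y_0,\dots,Y_{K-1}$ satisfy*

$$X(\mathbf x_i\circ\mathbf y)\le-g\quad\text{and}\quad X(\mathbf x_{i'}\circ\mathbf y)\ge g\qquad\text{for all } i<i'\text{ and }\mathbf y\in Y_i.$$

*Then*

$$\mathcal L_K\ge\frac{\eta(1-p_0)u^L\min\{g,1\}}{2K}\ \min_i m(\mathbf x_i)\ \min_i m(Y_i).$$

*Proof.* Take an SFSA with at most $K$ states. Each $\mathbf x_i$ leads to some memory state with probability at least $1/K$. Two of the histories, with indices $i<i'$, share such a state $q$. For $\mathbf y\in Y_i$, let $p$ be the probability of $a^H$ after reading $\mathbf y$ from $q$. Then $\mathrm{err}(\mathbf x_i\circ\mathbf y)\ge p/K$ and $\mathrm{err}(\mathbf x_{i'}\circ\mathbf y)\ge(1-p)/K$. At both histories $|e^X-1|\ge\min\{g,1\}/2$. As $\mathbf y$ ranges over $Y_i$ these histories are all distinct, and the bound follows from (1). ∎

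## Proof of Proposition 3.1

Let $\sigma_+=\delta\chi_+$ and $\sigma_-=-\delta\chi_-$, so that $\sigma_++\sigma_-=2\kappa$. Let $A_K$ be the set of histories at which $T_K(\delta,w)$ acts differently from the same tally with an unbounded counter. I prove that

$$m^H(A_K)+m^L(A_K)\le Ce^{-\kappa K},\tag{6}$$

and that every SFSA $M$ with at most $K$ states satisfies

$$D(M):=\sum_{\mathbf x}m(\mathbf x)\,\mathrm{err}_M(\mathbf x)\ge ce^{-\kappa K}.\tag{7}$$

These imply the proposition by (1), because $m\,|e^X-1|\le C(m^H+m^L)$ and the nonzero values of $X$ are bounded away from zero.

**Upper bound.** By (3), the numbers $(1-\eta)\mu^L_se^{\sigma_+w_s}$ are probabilities. Under them the score is a random walk with positive drift, which I call the upward walk. The numbers $(1-\eta)\mu^L_se^{-\sigma_-w_s}$ similarly define a downward walk.

For $b\ge0$, consider the histories that end when the score first reaches or passes $b$. Their probabilities under the upward walk sum to one, so their weight $m$ is at most $e^{-\sigma_+b}$. The corresponding bound for $-b$ is $e^{-\sigma_-b}$.

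Fix an integer $k_0>|X_0|/\delta$. It suffices to consider $J\ge k_0$. A history in $A_K$ consists of a first passage of size $J$ in one direction, then a first passage of size $J-k_0$ in the other, and then an arbitrary remainder. Hence $m(A_K)\le Ce^{-(\sigma_++\sigma_-)J}/\eta$. The same argument applies to $m^H$, with $\sigma_+-\delta>0$ and $\sigma_-+\delta$ in place of $\sigma_+$ and $\sigma_-$. This proves (6).

**Lower bound.** The scores of histories form an additive semigroup containing integers of both signs, and hence a group. As the greatest common divisor is one, every integer is a score.

Let $G(k)$ be the weight of all histories with score $k$. Let $Y_k$ be the set of those that have no proper suffix, including the empty one, with score $k$. Put $\Gamma(k)=e^{-\sigma_+k}$ for $k\ge0$ and $\Gamma(k)=e^{-\sigma_-|k|}$ for $k\le0$. Then

$$c\,\Gamma(k)\le m(Y_k)\le G(k)\le C\,\Gamma(k).\tag{8}$$

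To see this for $k\ge0$, note that $G(k)/\Gamma(k)$ is the expected number of visits to $k$ by the upward walk. It is at most the expected number of visits to $0$, which is finite. By reversing histories, $m(Y_k)/\Gamma(k)$ is the probability that the walk visits $k$. The walk almost surely enters $[k,k+\max_sw_s)$, and from each of these finitely many offsets a fixed string of signals leads to $k$. So this probability is bounded below. For $k\le0$, use the downward walk.

Let $\pi_k$ be the distribution of the memory state after a history with score $k$, drawn with probability proportional to $m$. Let $P_j$ be the transition matrix of the memory over a history drawn in the same way from $Y_j$. A history has at most one suffix in $Y_j$, so, coordinate by coordinate,

$$G(k+j)\,\pi_{k+j}\ge G(k)\,m(Y_j)\,\pi_kP_j.\tag{9}$$

Define the *overlap* of two nonnegative vectors by $\mathrm{ov}(\pi,\pi')=\sum_q\min\{\pi(q),\pi'(q)\}$. It does not decrease when the same stochastic matrix is applied to both.

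*Step 1: scores that differ by at least two have little overlap.* I claim that

$$\mathrm{ov}(\pi_k,\pi_{k'})\le C\,D(M)\,e^{\sigma_-|k|+\sigma_+|k'|}\qquad\text{if }k'\ge k+2.\tag{10}$$

Let $k^*$ be the largest integer with $X_0+\delta k^*<0$. Take $i\in\{k,\dots,k'-2\}$ and put $j=k^*-i$. Action $a^L$ is strictly optimal at score $k+j$, and $a^H$ is strictly optimal at score $k'+j$. By (8) and (9),

$$D(M)\ge\mathrm{ov}\big(G(k+j)\pi_{k+j},\,G(k'+j)\pi_{k'+j}\big)\ge c\,\Gamma(-i)\min\{\Gamma(k),\Gamma(k')\}\,\mathrm{ov}(\pi_k,\pi_{k'}).$$

Choose $i=k$ if $k\ge0$, $i=k'-2$ if $k'\le0$, and $i=-1$ if $k<0<k'$. Each case gives (10).

*Step 2: overlap between adjacent scores persists outwards.* Let $o_k=\mathrm{ov}(\pi_k,\pi_{k+1})$. Since $\Gamma$ is multiplicative on each half-line, (8) and (9) give

$$o_{k+j}\ge c\,o_k\qquad\text{if }k\ge0,\ j\ge0,\quad\text{or if }k\le-1,\ j\le0.\tag{11}$$

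*Step 3: counting.* Let $n=\lceil K/2\rceil+1$, and consider the $2n$ edges $\{k,k+1\}$ with $-n\le k<n$. Call an edge *heavy* if $o_i\ge1/4$ for some $i$ with $0\le i\le k$ or $k\le i\le-1$, and *light* otherwise. The light edges are consecutive. Form the following vectors:

- for each heavy edge, the coordinatewise minimum of $\pi_k$ and $\pi_{k+1}$;
- for each score $k$ between two light edges, the positive part of $\pi_k-\pi_{k-1}-\pi_{k+1}$.

There are at least $2n-1\ge K+1$ of them. Those of the first kind have total mass at least $c/4$, by (11). Those of the second kind have mass at least $1-o_{k-1}-o_k\ge1/2$.

Vectors of the second kind at adjacent scores have disjoint supports. Any other two vectors are bounded above by some $\pi_k$ and $\pi_{k'}$ with $k'\ge k+2$: for a heavy edge, use the endpoint farther from the other edge or score. Each pair $(k,k')$ is used at most four times.

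Normalize the vectors to have mass one. At each memory state, the sum of their pairwise minima is at least the sum of their values less the largest value. Summing over memory states, their pairwise overlaps add up to at least $(K+1)-K=1$. By (10),

$$1\le C\,D(M)\sum_{|k|,|k'|\le n}e^{\sigma_-|k|+\sigma_+|k'|}\le C\,D(M)\,e^{2\kappa n}.$$

This proves (7). ∎

## Proof of Proposition 4.1

In parts (1) and (2) all constants depend only on $\beta$; note that $S\le1/\beta$. Write $N=N(K)$, and label the signals so that $|\alpha_1|=1$.

Proof of (1). Let $h=\omega N/K$, so that $h\le\omega$. I first show that for every real $b$ there is a history $\mathbf x$ with

$$|\alpha\cdot z(\mathbf x)-b|\le h\qquad\text{and}\qquad|\mathbf x|\le C(|b|+N).\tag{12}$$

Choose a real vector $v$ with $\alpha\cdot v=0$ and $1\le v_s\le C$ for all $s$. It is obtained from $(1,\dots,1)$ by raising the coordinate of the most positive or the most negative signal. Let $R=|b|+h+S\omega N$, and consider the parallelepiped

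$$\Pi=\big\{z\in\mathbb R^S:\ |\alpha\cdot z-b|\le h,\ \ |z_s-Rv_s|\le\omega N\text{ for }s\ne1\big\}.$$

For any nonzero integer vector $w$,

$$w\cdot z=w_1\alpha_1(\alpha\cdot z)+\sum_{s\ne1}(w_s-w_1\alpha_1\alpha_s)z_s.$$

Therefore

$$\max_{\Pi}w\cdot z-\min_\Pi w\cdot z=2\omega N\Big(\frac{|w_1|}K+\sum_{s\ne1}|w_s-w_1\alpha_1\alpha_s|\Big).$$

If $w_1=0$, the bracket is at least $1\ge1/N$. If $j=|w_1|\ge1$, it is at least $j/K+E(j)$, which is at least $1/N$ by (4). The width is thus at least $2\omega$ in every integer direction, and by Theorem A.1, $\Pi$ contains an integer point $z$.

Since $\alpha\cdot v=0$, this point satisfies $|z_s-Rv_s|\le R$ for every $s$, including $s=1$. So $z\ge0$ and $|z|\le CR$. Any history with counts $z$ satisfies (12).

Now apply (12) with $b=6ih$ to obtain $\mathbf x_i$ for $i=0,\dots,K$. Apply it with $b=-X_0/\bar\lambda-(6i+3)h$ to obtain $\mathbf y_i$ for $i=0,\dots,K-1$. Since $Kh=\omega N$, all these histories have length at most $CN$, and hence weight at least $e^{-CN}$. For $i<i'$,

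$$X(\mathbf x_i\circ\mathbf y_i)\le-\bar\lambda h,\qquad X(\mathbf x_{i'}\circ\mathbf y_i)\ge\bar\lambda h.$$

As $\bar\lambda h\ge\beta/K$, Lemma A.2 gives $\mathcal L_K\ge cK^{-2}e^{-CN}$. By (5), the factor $cK^{-2}$ can be absorbed into the exponent.

Proof of (2). Let $\delta=\bar\lambda/j$, and consider a history with score $k$ and length $n<\gamma N-1$. We have $|w_s|\le j$, $\gamma\le1/2$ and $N\le K/j$. So $nj<K/2-1\le J$, and the counter has not reached an end. Also $E(j)\le1/N$, so

$$|X-(X_0+\delta k)|\le\delta nE(j)<\delta\gamma\le|X_0+\delta k|.$$

The tally therefore takes the Bayesian action, and (2) gives the bound.

For the last assertion, let $j_i$ attain the maximum in (4) at $K=2^i$. By the Borel–Cantelli lemma, almost every $X_0$ satisfies $\|j_iX_0/\bar\lambda\|\ge i^{-2}$ for all large $i$. The loss $\mathcal L_K$ is nonincreasing in $K$, while $N$ is nondecreasing and satisfies $N(2K)\le2N(K)$. Hence, for such a prior and all large $K$,

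$$cN(K)/(\ln K)^2\le\ln(1/\mathcal L_K)\le CN(K).\qquad∎$$

## Proof of Proposition 4.2

Proof of (1). The upper bound adapts the determinant argument of Muroga, Toda and Takasu (1961) for the weights of threshold functions. The additive group generated by the strengths is free of rank $r$, so

$$\lambda_s=\sigma\cdot f_s\quad\text{for some }\sigma\in\mathbb R^r\text{ and }f_1,\dots,f_S\in\mathbb Z^r.\tag{13}$$

Let $B\ge1$ bound the absolute values of the coordinates of the $f_s$. For $n\ge1$, let $F=\mathbb Z^r\cap[-Bn,Bn]^r$. Consider the following inequalities in $(b_0,b)\in\mathbb R^{1+r}$, one for each $f\in F$:

$$b_0+b\cdot f\ge1\ \text{ if }X_0+\sigma\cdot f>0,\qquad b_0+b\cdot f\le-1\ \text{ otherwise}.$$

A solution is obtained by lowering $X_0$ slightly and scaling up $(X_0,\sigma)$. The vectors $(1,f)$ span $\mathbb R^{1+r}$, so the solution set has a vertex, at which $r+1$ independent inequalities bind. Multiply this vertex by the absolute value of their determinant. By Cramer's rule, the result is an integer solution with $|b_i|\le(r+1)!\,(Bn)^{r-1}$ for $i=1,\dots,r$.

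Give signal $s$ the points $b\cdot f_s$, and take $a^H$ when the score exceeds $-b_0$. A counter with $Cn^r$ states then makes no error on histories of length at most $n$. By (2),

$$\mathcal L_K\le Ce^{-cK^{1/r}}.\tag{14}$$

This argument uses only the representation (13). Its constants depend only on $r$, $B$, $\eta$ and the payoffs.

If the likelihood ratios are rational, $e^{\lambda\cdot z}$ is a ratio of positive integers no larger than $e^{A|z|}$, for some $A$. When it differs from one, its logarithm has absolute value at least $e^{-A|z|}$, as claimed.

For the lower bound, choose $r$ signals with rationally independent strengths, and let $n=\lfloor K^{1/r}\rfloor$. There are $(n+1)^r>K$ count vectors that use only these signals, each at most $n$ times. Take $K+1$ of them, ordered so that $\lambda\cdot z^0<\dots<\lambda\cdot z^K$. By hypothesis, consecutive values differ by at least $2g$, where $g=e^{-Cn}$.

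Starting from $(n,\dots,n)$ and adding signals of the appropriate sign, choose an integer vector $z^*\ge(n,\dots,n)$ with $|z^*|\le Cn$ and $|\lambda\cdot z^*|\le\bar\lambda$. Choose the prior so that $X_0=-\lambda\cdot z^*-g$. This prior is bounded away from $0$ and $1$. Apply Lemma A.2, with $\mathbf x_i$ having counts $z^i$ and $Y_i$ consisting of one history with counts $z^*-z^i$. It gives $\mathcal L_K\ge e^{-Cn}$.

Proof of (2). Let $\rho>1/(S-1)$. By the Borel–Cantelli lemma, for almost every $(\alpha_2,\dots,\alpha_S)$ there is $c>0$ with $E(j)\ge cj^{-\rho}$ for all $j$. Then $N(K)\le CK^{\rho/(1+\rho)}$. Letting $\rho$ decrease to $1/(S-1)$ and using (5), we obtain $N(K)=K^{1/S+o(1)}$ for almost every $\lambda\in\mathbb R^S$.

The image of the derivative of $(\mu^H,\mu^L)\mapsto\lambda$ is the sum of the two hyperplanes orthogonal to $\mu^H$ and to $\mu^L$. Since $\mu^H\ne\mu^L$, this is all of $\mathbb R^S$. Null sets therefore have null preimages, and the estimate holds for almost every information structure. The claim follows from Proposition 4.1 (1) and (14), as $r\le S$.

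Proof of (3). By the last assertion of Proposition 4.1, it suffices to compute the limits of $\ln N(K)/\ln K$. Here $E(j)=\|j\alpha\|$ for an irrational $\alpha$ with exponent $\nu$.

If $j'$ is the denominator of a convergent of $\alpha$, then $\|j\alpha\|>1/(2j')$ for all $1\le j<j'$. Thus $N(K)\le2\sqrt K$ at $K=(j')^2$. Together with (5), this shows that the lower limit is $1/2$.

If $1<\nu'<\nu$, infinitely many $j$ satisfy $E(j)<j^{1-\nu'}$, and for these $N(\lceil j^{\nu'}\rceil)\ge j^{\nu'-1}$. If $\nu'>\nu$, then $E(j)\ge cj^{1-\nu'}$ for all $j$, so $N(K)\le CK^{1-1/\nu'}$. The upper limit is therefore $1-1/\nu$. ∎

## Proof of Proposition 4.3

Scores are computed with the benchmark points $w$. A history with score $k$ and counts $z$ has

$$X=X_0+\delta k+\varepsilon z_t.$$

Because every integer is a score, there is a vector $v$ of positive integers with $w\cdot v=0$. Let $g=\varepsilon v_t=\lambda\cdot v$.

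Proof of (2). Start with a history of score $k^*$, and append $O(1/\varepsilon)$ blocks with counts $v$ until $X\ge1$. Deleting every $t$, or replacing it by $t'$, gives a history with $X=-\Delta$. An SFSA that neglects the perturbation has the same distribution of actions at the two histories, so its two error probabilities sum to one. Both histories have weight at least $e^{-C/\varepsilon}$, and (1) gives the first bound.

The strengths have the form (13) with $\sigma=(\delta,\varepsilon)$ and $f_s=(w_s,\mathbf 1_{s=t})$. So (14) holds with $r=2$ and constants independent of $\varepsilon$.

Proof of (1). Let $Y(z)$ be the set of histories with counts $z$. The standard bounds on multinomial coefficients give

$$(|z|+1)^{-S}e^{-I_\varepsilon(z)}\le m(Y(z))\le e^{-I_\varepsilon(z)},$$

where $I_\varepsilon$ is defined like $I$ with $\mu^\varepsilon$ in place of $\bar\mu$. Consequently,

$$\varepsilon z\to\zeta\quad\text{implies}\quad-\varepsilon\ln m(Y(z))\to I(\zeta).\tag{15}$$

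Write $\kappa(\eta')$ for the benchmark exponent at termination probability $\eta'$. It is continuous in $\eta'$, because the roots of (3) are simple.

*Step 1: histories at which the perturbation matters.* For $0\le b<\Delta$, let $B_b$ be the set of histories with score at most $k^*$ and $X>-b$. I claim that

$$m^H(B_b)+m^L(B_b)\le\exp\Big(-\frac{\psi(\Delta-b)+o(1)}\varepsilon\Big).\tag{16}$$

Histories longer than $C_1/\varepsilon$ contribute at most $2(1-\eta)^{C_1/\varepsilon}/\eta$, which is negligible for a large constant $C_1$. On the rest of $B_b$, both the score and $X$ are bounded, so $m^H\le Cm^L$. Moreover, $\varepsilon z_t>\Delta-b$ there. Every limit point $\zeta$ of the corresponding vectors $\varepsilon z$ thus has $w\cdot\zeta=0$ and $\zeta_t\ge\Delta-b$, and hence $I(\zeta)\ge\psi(\Delta-b)$. The number of these vectors is polynomial in $1/\varepsilon$, so (16) follows from (15) and compactness.

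*Step 2: the loss of the tally.* At scores above $k^*$ we have $X\ge\delta-\Delta>0$. So $T_K$ errs only on $B_0\cup A_K$, with $A_K$ as in (6). Fix $\eta'<\eta$. For small $\varepsilon$, the weights $m^\theta$ of every history are at most its benchmark weights at termination probability $\eta'$. By (6) and (16),

$$\mathcal L(T_K)\le Ce^{-\kappa(\eta')K}+e^{-(\psi\Delta+o(1))/\varepsilon}.$$

Letting $\eta'\uparrow\eta$ gives $\ln(1/\mathcal L(T_K))\ge(1-o(1))\min\{\kappa K,\psi\Delta/\varepsilon\}$. Since $\mathcal L_K\le\mathcal L(T_K)$, it remains to prove the reverse inequality for $\ln(1/\mathcal L_K)$.

*Step 3: no SFSA improves on $\psi\Delta/\varepsilon$.* Let $\zeta$ attain $\psi$, and fix $\gamma\in(0,1)$. Round $(1-\gamma)\Delta\zeta/\varepsilon$ down, and add a bounded count vector to make the score equal to $k^*$. The resulting counts have $X=-\gamma\Delta+O(\varepsilon)$. Add $n=\gamma\Delta/g+O(1)$ copies of $v$ to obtain counts $z^*$ at which $X\in[-2g,-g)$. Then $z^*\ge nv$, and

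$$\varepsilon z^*\to\Delta\zeta_\gamma,\qquad\text{where }\zeta_\gamma=(1-\gamma)\zeta+\gamma v/v_t.$$

Choose a signal $s\ne t$ with $w_s\ne0$. Consider the count vectors made of $i$ copies of $s$ and $3i'$ copies of $v$, for integers $0\le i,i'\le\sqrt K$. There are more than $K$ of them, and their total strengths are $i\delta w_s+3i'g$. Because $\varepsilon\sqrt K\to0$, eventually these values are pairwise at least $3g$ apart, and all the vectors are at most $nv\le z^*$.

Order $K+1$ of these vectors by total strength as $z^0,\dots,z^K$. Histories $\mathbf x_i$ with counts $z^i$ and the sets $Y_i=Y(z^*-z^i)$ satisfy the hypothesis of Lemma A.2. Both $m(\mathbf x_i)\ge e^{-C\sqrt K}$ and $g/K$ are at least $e^{-o(1/\varepsilon)}$. Also $\varepsilon(z^*-z^i)\to\Delta\zeta_\gamma$ uniformly in $i$. By (15),

$$\limsup\ \varepsilon\ln(1/\mathcal L_K)\le\Delta I(\zeta_\gamma).$$

Letting $\gamma\downarrow0$ gives $\ln(1/\mathcal L_K)\le(1+o(1))\psi\Delta/\varepsilon$.

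*Step 4: no SFSA improves on $\kappa K$.* By passing to subsequences, assume that $\varepsilon K$ converges to some $\ell\in[0,\infty]$. If $\kappa\ell\ge\psi\Delta$, Step 3 completes the proof.

Otherwise, choose $b\in(0,\Delta)$ with $\kappa\ell<\psi(\Delta-b)$, and $\eta'>\eta$ so close to $\eta$ that $\kappa(\eta')\ell<\psi(\Delta-b)$. For small $\varepsilon$, the weight $m$ of every history is at least its benchmark weight at $\eta'$. Outside $B_b$, the Bayesian action is the same as in the benchmark, and $|X|\ge\min\{b,\delta-\Delta\}$. Applying (7) to the benchmark at $\eta'$, every SFSA $M$ with at most $K$ states satisfies

$$ce^{-\kappa(\eta')K}\le C\mathcal L(M)+m(B_b).$$

By (16), the last term is negligible relative to the left side. Hence $\limsup\ln(1/\mathcal L_K)/K\le\kappa(\eta')$, and letting $\eta'\downarrow\eta$ completes the proof. ∎
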